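# An Information-Theoretic Characterization of Open-Ended Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhu, and Van Roy call learning open-ended when the information needed to match an agent's expected reward grows linearly in time. We ask which learning curves such an agent can have. For nondecreasing curves under Gaussian noise, we give a necessary and sufficient condition. It confines expected reward to growth between $\log t$ and $t\log t$, and both extremes occur. At the logarithmic extreme, we determine the exact rate of learning that can be sustained. With bounded rewards, open-ended learning requires linear regret, and the information can remain above a nondecreasing sequence $b_t$ in some environment if and only if $\sum_t b_t/t^2<\infty$.

## 1 Introduction

An open-ended learner is often pictured as an agent that never stops improving. Xu, Zhu, and Van Roy [2026] make this picture quantitative through the *bit-equivalent*, the least information about the environment with which a given expected reward can be earned. An agent achieves open-ended learning if the average bit-equivalent of its rewards grows linearly.

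The bit-equivalent is defined by an optimization that involves the whole environment. What an observer can usually measure is the *learning curve*, the expected reward as a function of time. A curve cannot certify open-ended learning, because every curve arises in an environment whose rewards are known in advance. It might seem that a curve cannot refute it either, since a designer can attach an arbitrarily long secret to an arbitrarily small improvement.

We show that noise makes refutation possible. The secret must reach the agent through its rewards. Signals above the best reward found so far can be exploited with little extra information, so they lower the bit-equivalent of higher rewards. Signals below it show up in the learning curve as forgone reward. The bit-equivalent is therefore controlled by the area above the curve.

**Contributions.**

1. We bound the bit-equivalent in terms of the learning curve, for arbitrary priors, action sets, and agents (Section 3).
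2. We characterize the nondecreasing curves of open-ended learners (Theorems 3 and 9).
3. We find the optimal sustained growth rate of the bit-equivalent along the curve $c\log(t+1)$, in terms of the capacity of the optical intensity channel (Theorems 5 and 11).
4. For bounded rewards, we show that an open-ended learner must keep falling below its own earlier performance, and we characterize the growth that can be sustained at every round (Theorems 6, 7, and 12).

## 2 Problem Formulation

We use the bandit model of Xu et al. [2026], with standard Borel spaces and information measured in nats. The parameter $\theta$ is random. At time $t\ge0$, the agent draws an action $A_t$ given the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ and observes
$$R_{t+1}=X_t+W_{t+1},\qquad X_t=\bar r_\theta(A_t).$$
Unless stated otherwise, the noise is independent $\mathcal N(0,1)$. Other variances reduce to this case by rescaling rewards. All random actions are assumed to have integrable mean reward. The agent's *learning curve* is $\rho_t=\mathbb E[X_t]$.

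**Definition 1 (Xu et al., 2026).** The bit-equivalent of $\rho\in\mathbb R$ is
$$B_\rho=\inf\{\mathbb I(\theta;A):\mathbb E[\bar r_\theta(A)]\ge\rho\}.$$
An agent achieves open-ended learning if $\overline B_T=\frac1T\sum_{t<T}B_{\rho_t}=\Omega(T)$.

The function $B$ is nondecreasing and vanishes for $\rho\le\rho_0$. Randomizing between two actions shows that it is convex. If the curve is nondecreasing, open-ended learning is equivalent to $B_{\rho_t}=\Omega(t)$.

**Definition 2 (Open-ended curve).** A sequence $(\rho_t)$ is open-ended if, in some environment, it is the learning curve of an agent that achieves open-ended learning.

Write $\tau(\rho)=\min\{t:\rho_t\ge\rho\}$ for the time at which a curve first reaches $\rho$.

**Definition 3 (Logarithmic area).** For a nondecreasing curve, let
$$\Lambda(\rho)=\sum_{t\ge0}\log\big(1+(\rho-\rho_t)_+\big),$$
and let $\Lambda_*$ be the greatest convex function below $\Lambda$.

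The function $\Lambda_*$ vanishes for $\rho\le\rho_0$ and is nondecreasing.

We need two standard quantities. The largest entropy of a nonnegative integer variable with mean $x$ is $g(x)=(1+x)\log(1+x)-x\log x$. The capacity of the optical intensity channel [Lapidoth et al., 2009] is
$$C(d)=\sup\{\mathbb I(\xi;\xi+W):\xi\ge0,\ \mathbb E\xi\le d\},$$
where $W\sim\mathcal N(0,1)$ is independent of $\xi$. Both functions are concave and nondecreasing. Revealing $\lfloor\xi/\eta\rfloor$ gives $C(d)\le g(d/\eta)+\eta^2/8$ for all $\eta>0$. Hence
$$C(0+)=g(0+)=0,\qquad \max\{C(d),g(d)\}\le\log(1+d)+2. \tag{1}$$

## 3 Slow and Fast Learning Curves Are Not Open-Ended

Our bounds compare the agent with the best action it has tried. Let $M_t=\max_{s\le t}X_s$ and $m_t=\mathbb E M_t$.

**Lemma 1.** Fix $\eta>0$. Put $e_0=\log2+g(2+\mathbb E|X_0|/\eta)$ and $e_t=g((m_t-m_{t-1})/\eta)$ for $t\ge1$. For every agent and every $T\ge0$,
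$$B_{m_T}\le K_T:=\log(T+1)+\sum_{t<T}\big[C(m_t-\rho_t+\eta)+e_t\big].$$

*Proof.* Let $V$ be independent and uniform on $[0,1]$. Define
$$Q_t=\lceil M_t/\eta+V\rceil,\qquad G_t=\eta(Q_t-V).$$
Then $Q_t$ is nondecreasing, $\mathbb EQ_t=m_t/\eta+1$, and $M_t\le G_t\le M_t+\eta$.

Let $F_t=(V,H_t,A_t,Q_0,\dots,Q_{t-1})$, so that $\mathbb I(\theta;F_0)=0$. We pass from $F_t$ to $F_{t+1}$ by revealing $Q_t$, $R_{t+1}$, and $A_{t+1}$ in turn.

Revealing $Q_t$ adds at most $\mathbb H(Q_t-Q_{t-1})\le e_t$ nats, or $\mathbb H(Q_0)\le e_0$ when $t=0$.

Now $G_t$ is known, and $G_t-R_{t+1}=\xi-W_{t+1}$ with $\xi=G_t-X_t\ge0$. The noise is independent of $(\theta,F_t,Q_t)$. By concavity,
$$\mathbb I(\theta;R_{t+1}\mid F_t,Q_t)\le\mathbb E\,C\big(\mathbb E[\xi\mid F_t,Q_t]\big)\le C(m_t-\rho_t+\eta). \tag{2}$$
Revealing $A_{t+1}$ adds nothing.

Finally, the best of $A_0,\dots,A_T$ earns $m_T$ in expectation. It is determined by $F_T$ and an index with $T+1$ possible values. ∎

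Stopping when $m_t$ crosses a given level leaves a bound in terms of the curve.

**Lemma 2 (Area bound).** Suppose $\rho>\rho_0$ and $\tau=\tau(\rho)<\infty$. For all $\eta>0$,
$$B_\rho\le\sum_{t<\tau}C(\rho-\rho_t+\eta)+\min\Big\{\sum_{t<\tau}g\Big(\frac{\rho-\rho_t}{\eta}\Big),\ \tau g\Big(\frac{\rho-\rho_0}{\eta\tau}\Big)\Big\}+e_0+\log(\tau+1).$$

*Proof.* Let $s\le\tau$ be the first time with $m_s\ge\rho$. Then $B_\rho\le K_s$, and $m_t<\rho$ for $t<s$. For $1\le t<s$, we have $m_t-m_{t-1}\le\rho-\rho_{t-1}$, which gives the first term in the minimum. These increments sum to at most $\rho-\rho_0$, so Jensen's inequality gives the second. ∎

Table 1 previews the consequences. The remaining proofs for this section are in Appendix A.

**Table 1.** Nondecreasing learning curves.

| Curve | Open-ended? | Reference |
|---|---|---|
| $o(\log t)$ | no | Corollary 4 |
| $c\log(t+1)$ | yes, with optimal rate $\max_d C(d)e^{-d/c}$ | Theorems 5, 11 |
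| $t^a$, $0<a\le1$ | yes | Corollary 10 |
| $\Theta(t\log t)$ | yes | Corollary 10 |
| $\omega(t\log t)$ | no | Corollary 4 |

### 3.1 Nondecreasing curves

Since $B$ is convex, an upper bound on it can be replaced by the bound's convex minorant.

**Theorem 3.** Suppose an agent with a nondecreasing curve achieves open-ended learning. Then $\rho_t\to\infty$, and there is a constant $L$ such that
$$B_\rho\le L\big(\Lambda_*(\rho)+1\big)\quad\text{for all }\rho.$$
In particular, $\Lambda_*(\rho_t)=\Omega(t)$.

**Corollary 4.** Every such agent satisfies
$$\rho_t=\Omega(\log t),\qquad \rho_t=O(t\log t),\qquad B_{\rho_t}\le t\log t+O(t\log\log t).$$

The two limits on $\rho_t$ have different causes. A slow curve forgoes too little reward to carry a linear amount of information. A fast curve gains reward more quickly than information can arrive, whereas a nonconstant convex $B$ eventually charges a positive number of nats per unit of reward.

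### 3.2 Logarithmic curves

For $c>0$, define
$$\Gamma(c)=\max_{d\ge0}\,C(d)\,e^{-d/c}.$$
The next result does not assume a monotone curve.

**Theorem 5.** If $\liminf_t B_{\rho_t}/t>\Gamma(c)$, then $\sum_te^{-\rho_t/c}<\infty$ and $\rho_t-c\log t\to+\infty$.

To interpret $\Gamma$, consider an agent that gives up $d$ units of reward per round. It can acquire $C(d)$ nats per round. When $B_\rho$ is proportional to $e^{\rho/c}$, the same sacrifice multiplies its bit-equivalent by $e^{-d/c}$.

### 3.3 Bounded rewards

**Theorem 6 (Setbacks are necessary).** Suppose mean rewards are bounded and the noise is Gaussian, or suppose rewards are Bernoulli. Every agent that achieves open-ended learning satisfies
$$\sum_{t<T}\Big(\max_{s\le t}\rho_s-\rho_t\Big)=\Omega(T).$$
In particular, its curve does not converge, and its Bayesian regret is linear.

Xu et al. [2026] prove that their logistic bandit is open-ended without noise, using an agent whose expected reward tends to one. They remark that Bernoulli rewards bring no further difficulty. Theorem 6 does not rule out open-endedness of the Bernoulli version, but it shows that no agent with a convergent curve can establish it.

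We can also quantify the growth that is possible without setbacks.

**Theorem 7.** Suppose mean rewards are bounded and the noise is Gaussian. If $(b_t)$ is nonnegative and nondecreasing, and $B_{\rho_t}\ge b_t$ for all large $t$, then
$$\sum_{t\ge1}b_t/t^2<\infty.$$

## 4 Environments That Attain the Bounds

One construction, which we call the *relay bandit*, gives all our converses. Secrets learned earlier unlock a high reward, and the agent spends part of that reward to receive the next secret.

Partition time into consecutive finite blocks $\mathcal E_j$, indexed by $j\ge j_*$. For each $j$, fix a level $r_j\ge r_*:=r_{j_*}$, an integer $N_j\ge1$, and a set $S_j\subseteq\{j_*,\dots,j-1\}$. Let $\theta=(U_j)_{j\ge j_*}$ have independent coordinates, with $U_j$ uniform on $[N_j]=\{1,\dots,N_j\}$.

An action consists of an index $j$, lists $\mathcal L_i\subseteq[N_i]$ of size at most two for $i\in S_j$, and a function $x:[N_j]\to[0,\infty)$. Its mean reward is
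$$r_*+(r_j-r_*)\,\mathbf 1\{U_i\in\mathcal L_i\text{ for all }i\in S_j\}-x(U_j).$$
Put $k_j=\sum_{i\in S_j}\log(N_i/2)$.

Let $P_t$ be laws on $[0,\infty)$ with means $p_t$. Consider a random code with $N_j$ messages and independent symbols drawn from $P_t$, $t\in\mathcal E_j$. Let $\varepsilon_j$ be its average error probability under standard Gaussian noise and maximum-likelihood decoding.

**Lemma 8.** The relay bandit has the following properties.

1. Let $\beta$ be convex and nondecreasing on an interval that is unbounded below and contains every $r_j$. If $\beta(r_j)\le k_j$ for all $j$, then $B_\rho\ge\beta(\rho)-\log2$ on that interval.
2. A sequence $(\rho_t)$ is the learning curve of some agent whenever
$$p_t+(r_j-r_*)\sum_{i\in S_j}\varepsilon_i\le r_j-\rho_t\qquad\text{for all }j\text{ and }t\in\mathcal E_j. \tag{3}$$

Appendix B contains the proofs for this section.

### 4.1 The area condition is sufficient

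**Theorem 9 (Characterization).** A nondecreasing curve is open-ended if and only if
$$\Lambda_*(\rho_t)=\Omega(t).$$
In that case, it is a learning curve in an environment with $B_\rho=\Theta(\Lambda_*(\rho))$ as $\rho\to\infty$.

**Corollary 10.** A nondecreasing curve is open-ended in each of these cases:

1. It is eventually concave and $\liminf_t(\rho_{2t}-\rho_t)>0$.
2. It is both $\Omega(t)$ and $O(t\log t)$. Here one can have $B_{\rho_t}=\Omega(\rho_t)$.

Together with Corollary 4, this settles nondecreasing curves that eventually equal $t^a(\log t)^b$. They are open-ended exactly when $a=0$ and $b\ge1$, or $0<a<1$, or $a=1$ and $b\le1$. The second case also shows that the order $t\log t$ is attained by the bit-equivalent.

### 4.2 The logarithmic rate is exact

**Theorem 11.** For every $c>0$,
$$\sup\ \liminf_{t\to\infty}\frac{B_{\rho_t}}{t}=\Gamma(c),$$
where the supremum is over all environments and agents with $\rho_t=c\log(t+1)$.

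### 4.3 The summability test is exact

**Theorem 12.** Let $(b_t)$ be nonnegative and nondecreasing with $\sum_{t\ge1} b_t/t^2<\infty$. There is an environment with bounded mean rewards, and an agent with a nondecreasing curve, such that $B_{\rho_t}\ge b_t$ for all large $t$. There is also an environment with bounded mean rewards in which an agent with an oscillating curve achieves open-ended learning.

With bounded rewards, an agent that never gets worse can therefore sustain a bit-equivalent of $t/(\log t)^{1+\epsilon}$ for any $\epsilon>0$, but cannot sustain $t/\log t$.

## 5 Discussion

### 5.1 Related work

**Open-endedness.** The closest work is Xu et al. [2026]. They bound the bit-equivalent by information gain and analyze particular classes of environments. Our bounds hold across all priors and action sets and depend on the learning curve. Lemma 8 borrows their use of the Donsker–Varadhan inequality. Lehman and Stanley [2011] argue that pursuing an objective can obstruct open-ended progress, and Theorem 6 gives one precise form of that argument.

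**Information and regret.** Russo and Van Roy [2016] bound regret from above by information gain. Shufaro et al. [2025] study regret under constraints on accumulated information. Nearest to Lemma 1 is the law of diminishing returns of Raginsky and Rakhlin [2011], in which the information from queries to a convex function decays with the optimization error. Our comparison point is the agent's own running maximum, so we need neither structure on the reward function nor a finite optimum. An older analogue is Kimura's [1961] relation between genetic information and the cost of selection.

**Channel coding.** Information per unit of input cost is studied by Verdú [1990], and the capacity $C$ by Lapidoth et al. [2009]. The random coding estimates we use are classical [Shannon, 1957; Gallager, 1968]. Hiding the identity of good actions in the rewards of poor ones is also an established device [Amin et al., 2011].

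### 5.2 Conclusion and limitations

Noise restricts the learning curves of open-ended learners, and for nondecreasing curves Theorem 9 describes the restriction completely. We do not characterize oscillating curves. The exact constant in Theorem 11 concerns the per-round quantity $B_{\rho_t}$, and the best constant for its time average remains undetermined. For Bernoulli rewards, we prove only Theorem 6. Finally, relay bandits are built to meet the bounds, so a given environment may allow far fewer curves.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3

There are $a>0$ and $L_0$ such that $B_{\rho_t}\ge a(t+1)-L_0$ for all $t$. Put $\delta=a/4$ and choose $\eta$ with $C(\eta)<\delta$. By continuity at $d=0$ and (1), there is $L_1$ with
$$C(d+\eta)+g(d/\eta)\le\delta+L_1\log(1+d)\qquad(d\ge0).$$
Let $\rho>\rho_0$ be a level that the curve reaches, and let $\tau=\tau(\rho)$. Lemma 2 gives
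$$B_\rho\le2\delta\tau+L_1\Lambda(\rho)+L_2<\infty,$$
with $L_2$ independent of $\rho$. Also $B_\rho\ge B_{\rho_{\tau-1}}\ge a\tau-L_0$, so $2\delta\tau\le(B_\rho+L_0)/2$. Rearranging yields $B_\rho\le L(\Lambda(\rho)+1)$.

If the curve had a finite limit $\rho_\infty$, then
$$\Lambda(\rho_t)\le\sum_{s<t}(\rho_\infty-\rho_s)=o(t), \tag{4}$$
contradicting $B_{\rho_t}=\Omega(t)$. So every level is reached. Thus $B/L-1$ is a convex minorant of $\Lambda$ on $\mathbb R$, and it lies below $\Lambda_*$. ∎

### A.2 Proof of Corollary 4

We record some facts that will also be used for the converse.

**Lemma 13.** Suppose a nondecreasing curve satisfies $\Lambda_*(\rho_t)=\Omega(t)$. Then $\rho_t\to\infty$, and there is $\alpha>0$ such that, for all large $\rho$ and all $x\ge0$,
$$\tau(\rho)\le\alpha\Lambda_*(\rho),\qquad \rho\le\alpha\Lambda_*(\rho),\qquad \Lambda(\rho+x)\le e^{\alpha x}\Lambda(\rho).$$

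*Proof.* Unboundedness follows from (4), so $\Lambda$ is finite and locally Lipschitz. The first inequality follows from $\Lambda_*(\rho)\ge\Lambda_*(\rho_{\tau(\rho)-1})$. The second holds because $\Lambda_*$ is convex, nondecreasing, and nonconstant. For the third, integrate $\Lambda'\le\tau\le\alpha\Lambda$, which holds almost everywhere for large $\rho$. ∎

By Theorem 3, the lemma applies. It gives $t=O(\Lambda(\rho_t))=O(e^{\alpha\rho_t})$, so $\rho_t=\Omega(\log t)$. It also gives
$$\rho_t\le\alpha\Lambda(\rho_t)\le\alpha t\log(1+\rho_t-\rho_0)$$
for large $t$, so $\rho_t=O(t\log t)$.

Finally, apply Lemma 2 with $\eta=1$. Since $\tau g(x/\tau)$ is nondecreasing in $\tau$,
$$B_{\rho_t}\le t\log(2+\rho_t-\rho_0)+t\,g\big((\rho_t-\rho_0)/t\big)+O(t)\le t\log t+O(t\log\log t).\qquad∎$$

### A.3 Proof of Theorem 5

Choose $b>\Gamma(c)$ with $B_{\rho_t}>bt$ for all large $t$. Choose $\eta,\delta>0$ so that
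$$b':=\Gamma(c)e^{\eta/c}+\delta<b.$$
For $x\ge0$, define
$$v(x)=\sup\{\rho:B_\rho\le x\},\qquad w(x)=e^{-v(x)/c}.$$
Since $B_{\rho_0}=0$ and $B$ is unbounded, $v$ is finite. Hence $w$ is positive and nonincreasing.

Take $K_t$ from Lemma 1. For large $t$, we have $v(bt)\le\rho_t$, $m_t\le v(K_t)$, and $K_t\ge B_{\rho_t}>bt$. Therefore
$$e^{-\rho_t/c}\le w(bt),\qquad w(K_t)\le\min\{w(bt),e^{-m_t/c}\}. \tag{5}$$
By (1), there is $L$ with $g(x/\eta)\le\delta/2+Lx$ for all $x\ge0$. The definition of $\Gamma$ then gives, for large $t$,
$$K_{t+1}-K_t\le\Gamma(c)e^{(m_t-\rho_t+\eta)/c}+\delta+L(m_t-m_{t-1}).$$
Multiplying by $w(K_t)$ and using (5),
$$\int_{K_t}^{K_{t+1}}w(x)\,dx\le b'\,w(bt)+Le^{-m_t/c}(m_t-m_{t-1}).$$
The last terms sum to at most $L\int_{m_0}^\infty e^{-x/c}dx<\infty$. Thus, for large $T$,
$$b\sum_{t=1}^Tw(bt)\le\int_0^{bT}w\le\int_0^{K_T}w\le b'\sum_{t=1}^Tw(bt)+O(1).$$
Since $b'<b$, the series $\sum_tw(bt)$ converges. Its terms are nonincreasing, so $t\,w(bt)\to0$. Both claims follow from (5). ∎

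### A.4 Proof of Theorem 6

We first extend Lemmas 1 and 2 to Bernoulli rewards. Let $h$ be binary entropy. The function $\bar h(x)=h(\min\{x,1/2\})$ is a concave modulus of continuity for $h$. Put $G=\min\{G_t,1\}$ and $\hat X=\mathbb E[X_t\mid F_t,Q_t]$. Both $X_t$ and $\hat X$ are at most $G$, so the information in (2) is
$$\mathbb E[h(\hat X)-h(X_t)]\le\mathbb E\bar h(G-\hat X)+\mathbb E\bar h(G-X_t)\le2\bar h(m_t-\rho_t+\eta).$$
Both lemmas therefore hold with $2\bar h$ in place of $C$. We make that substitution in the Bernoulli case.

Let $\rho^*_t=\max_{s\le t}\rho_s$ and $\bar d_T=\frac1T\sum_{t<T}(\rho^*_{T-1}-\rho_t)$. For fixed $\eta$, Lemma 2, boundedness, and concavity give
$$\overline B_T\le B_{\rho^*_{T-1}}\le T\,C(\bar d_T+\eta)+o(T).$$
Suppose $\overline B_T\ge aT$ eventually, and choose $\eta$ with $C(2\eta)<a$. Then $\bar d_T\ge\eta$ eventually. Since $\rho_t^*$ converges,
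$$\frac1T\sum_{t<T}(\rho_t^*-\rho_t)=\bar d_T-o(1).$$
This proves the bound. The expected optimal reward is at least $\rho^*_t$, so regret is linear as well. ∎

### A.5 Proof of Theorem 7

Translate the mean rewards into $[0,D]$. In (2), we now have $0\le\xi\le D+\eta$. The Gaussian capacity bound shows that the information there is at most $\mathbb E\xi^2/2\le(D+\eta)\mathbb E\xi/2$. Lemma 2 thus holds with $C(d)$ replaced by $(D+\eta)d/2$. Taking $\eta=\tau^{-1/2}$ gives
$$B_\rho\le\frac D2\sum_{t<\tau}(\rho-\rho_t)+L\sqrt\tau\log(2\tau), \tag{6}$$
where $L$ depends only on $D$.

We may assume that $b_t\to\infty$. After setting finitely many terms to zero, we may also assume $B_{\rho_t}\ge b_t$ for all $t$.

By (6), every $B_{\rho_t}$ is finite. Hence $B$ is finite, continuous, and unbounded on $(-\infty,\sup_t\rho_t)$. For $j\ge0$, choose $y_j$ with $B_{y_j}=2^j$, and let $T_j=\min\{t:b_t>2^j\}\ge1$. Then $\rho_t>y_j$ for all $t\ge T_j$.

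Put $\mu_0=D$ and $\mu_i=y_i-y_{i-1}$ for $i\ge1$. Slicing the area horizontally gives
$$\sum_t(y_j-\rho_t)_+\le\sum_{i\le j}T_i\mu_i.$$
By (6),
$$2^j\le\frac D2\sum_{i\le j}T_i\mu_i+L\sqrt{T_j}\log(2T_j).$$
Multiply by $1/T_j-1/T_{j+1}$ and sum over $j$. The right side totals at most
$$\frac D2\sum_i\mu_i+L\int_1^\infty x^{-3/2}\log(2x)\,dx,$$
which is finite because $\sum_i\mu_i\le2D$. Since $b_t\le2^{j+1}$ for $T_j\le t<T_{j+1}$, the left side totals at least
$$\frac12\sum_{t\ge T_0}\frac{b_t}{t(t+1)}.\qquad∎$$

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 8

*Part 1.* Since $S_{j_*}$ is empty, $\beta(r_*)\le0$. The lists of a fixed action $a$ with index $j$ are all correct with probability at most $e^{-k_j}$. Therefore
$$\mathbb E\,e^{\beta(\bar r_\theta(a))}\le e^{\beta(r_*)}+e^{-k_j}e^{\beta(r_j)}\le2.$$
For any random action $A$, the Donsker–Varadhan and Jensen inequalities give
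$$\mathbb I(\theta;A)\ge\mathbb E\,\beta(\bar r_\theta(A))-\log2\ge\beta\big(\mathbb E\,\bar r_\theta(A)\big)-\log2.$$

*Part 2.* At time $t\in\mathcal E_j$, the agent draws $\xi_t(u)\sim P_t$ independently for $u\in[N_j]$. It plays index $j$, the lists formed in earlier blocks, and the function $\xi_t+z_t$, where $z_t\ge0$ is a constant chosen below. It observes
$$R_{t+1}=Z_j-\xi_t(U_j)-z_t+W_{t+1},$$
where $Z_j\in\{r_*,r_j\}$ is constant throughout the block.

After the block, the agent decodes $(z-z_t-R_{t+1})_{t\in\mathcal E_j}$ once for each $z\in\{r_*,r_j\}$. The two answers form $\mathcal L_j$. One of the decoded sequences is $(\xi_t(U_j)-W_{t+1})_t$, so $\mathbb P(U_j\notin\mathcal L_j)\le\varepsilon_j$, whatever errors occurred earlier.

It follows that $\mathbb EZ_j\ge r_j-(r_j-r_*)\sum_{i\in S_j}\varepsilon_i$. Set $z_t=\mathbb EZ_j-p_t-\rho_t$. This is nonnegative by (3), and it makes the expected reward exactly $\rho_t$. ∎

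### B.2 A convenient special case

**Lemma 14.** There is a universal $\kappa>0$ with the following property. Take a sequence $(\rho_t)$, blocks $\mathcal E_j$, and levels $r_j\ge r_*$ with gaps $d_t=r_j-\rho_t>0$ for $t\in\mathcal E_j$. Suppose
$$2/\kappa\le\ell_j\le\sum_{t\in\mathcal E_j}\log(1+d_t)\qquad\text{for all }j.$$
Let $\beta$ be convex and nondecreasing on an interval as in Lemma 8, with $\beta(r_*)\le0$. Suppose that, for $j>j_*$ and $t\in\mathcal E_j$,
$$\beta(r_j)\le\kappa\ell_{j-1},\qquad (r_j-r_*)e^{-2\kappa\ell_{j-1}}\le d_t/2. \tag{7}$$
Then $(\rho_t)$ is a learning curve in an environment with $B\ge\beta-\log2$. If the levels are bounded and all $d_t\le1$, the mean rewards can be taken bounded.

*Proof.* For $d\le1$, let $P^d$ be Bernoulli with mean $d/2$. For $d>1$, let it be uniform on $[0,d]$. Put $f(d)=\mathbb E e^{-(\xi-\xi')^2/8}$ for independent $\xi,\xi'\sim P^d$.

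For $d\le1$, we have $f(d)\le1-(1-e^{-1/8})d/2$. For $d>1$, the value $f(d)$ is bounded away from one and is at most $\sqrt{8\pi}/d$. So $f(d)\le(1+d)^{-4\kappa}$ for a universal $\kappa>0$.

Take $P_t=P^{d_t}$, $N_j=\lfloor e^{2\kappa\ell_j}\rfloor$, and $S_j=\{j-1\}$ for $j>j_*$. Two codewords at Euclidean distance $s$ are confused with probability at most $e^{-s^2/8}$. A union bound gives
$$\varepsilon_j\le N_j\prod_{t\in\mathcal E_j}f(d_t)\le e^{-2\kappa\ell_j}.$$
Also $p_t=d_t/2$ and $k_j\ge2\kappa\ell_{j-1}-\log4\ge\kappa\ell_{j-1}$. Both parts of Lemma 8 now apply.

If all $d_t\le1$, the agent uses only functions $x\le2$. Deleting the other actions cannot decrease $B$. ∎

### B.3 Proof of Theorem 9

Theorem 3 gives necessity and the upper bound on $B$. For sufficiency, assume $\Lambda_*(\rho_t)=\Omega(t)$ and take $\alpha$ from Lemma 13.

*Levels.* Define $r_j$ by $\Lambda_*(r_j)=2^j$, and put $\Delta_j=r_j-r_{j-1}$. Convexity gives $\Delta_{j+1}\le2\Delta_j$. Lemma 13 gives $r_j=O(2^j)$ and
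$$\Lambda_*(r_j+1)\le e^\alpha\Lambda(r_j)\le e^\alpha\tau(r_j)\log(1+r_j-\rho_0)=O(j2^j).$$
If $\Delta_j\le1$, convexity also gives $2^{j-1}\le\Delta_j\Lambda_*(r_{j-1}+1)$. Hence $\Delta_j=\Omega(1/j)$.

*Blocks.* By dominated convergence, we can choose $\epsilon\in(0,1/4]$ with
$$\sum_{l\ge1}\min\{2\epsilon,(1+\alpha l)2^{-l}\}\le1/4. \tag{8}$$
Then take $j_*$ large. Starting at time zero, form consecutive blocks, ending $\mathcal E_j$ as soon as
$$\sum_{t\in\mathcal E_j}\log(1+r_j-\rho_t)\ge\epsilon2^j. \tag{9}$$
We claim that this requires only rounds $t<\tau(r_{j-1})$.

Suppose the claim holds for all earlier blocks. Fix $j_*\le i<j$ and write $l=j-i$. Block $i$ has at most $\tau(r_{i-1})\le\alpha2^i$ rounds. Its sum in (9) is at most $2\epsilon2^i$, because its last term is $O(i)$ and $j_*$ is large.

For $t\in\mathcal E_i$, we have $r_i-\rho_t\ge\Delta_i$. Since $r_{j-1}-r_i\le(2^l-2)\Delta_i$, it follows that
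$$r_{j-1}-\rho_t\le2^l(r_i-\rho_t).$$
Now use $\log(1+2^lx)\le\min\{2^l\log(1+x),\ \log(1+x)+l\}$. The contribution of block $i$ to $\Lambda(r_{j-1})$ is at most
$$2^j\min\{2\epsilon,(1+\alpha l)2^{-l}\}.$$
By (8), the earlier blocks contribute at most $2^j/4$ in total. But $\Lambda(r_{j-1})\ge2^{j-1}$, so the unused rounds before $\tau(r_{j-1})$ contribute at least $2^j/4\ge\epsilon2^j$. Replacing $r_{j-1}$ by $r_j$ only increases their terms. This proves the claim.

*Conclusion.* Apply Lemma 14 with
$$\ell_j=\epsilon2^j,\qquad \beta=\frac{\kappa\epsilon}{2}\big(\Lambda_*-2^{j_*}\big).$$
The first condition in (7) is immediate. The second holds for large $j_*$, since $d_t\ge\Delta_j=\Omega(1/j)$ and $r_j=O(2^j)$. Thus the curve occurs in an environment with $B_\rho\ge\frac{\kappa\epsilon}2\Lambda_*(\rho)-O(1)$. In particular, $B_{\rho_t}=\Omega(t)$. ∎

### B.4 Proof of Corollary 10

In the first case, choose $\delta>0$ with $\rho_{2t}-\rho_t\ge\delta$ eventually. For large $t_1$, the piecewise linear function $n$ with $n(\rho_t)=t$ is convex on $[\rho_{t_1},\infty)$. On this interval, every round $t\le n(\rho)/2$ has $\rho-\rho_t\ge\delta$. Hence $\frac12\log(1+\delta)\,(n-t_1)$, extended by zero to the left, is a convex minorant of $\Lambda$.

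In the second case, $\tau(\rho/2)=\Omega(\rho/\log\rho)$, so
$$\Lambda(\rho)\ge\tau(\rho/2)\log(1+\rho/2)=\Omega(\rho).$$
Thus $\Lambda$ has a convex minorant $a(\rho-\rho')_+$ with $a>0$. Theorem 9 applies in both cases. ∎

### B.5 Proof of Theorem 11

The upper bound follows from Theorem 5, since $\sum_t1/(t+1)$ diverges.

Fix $0<b<\Gamma(c)$. Choose a law $P$ on $[0,\infty)$, with mean $p$ and mutual information $I$ through the Gaussian channel, such that $Ie^{-p/c}>b$. Then choose $d>p$ and $q<I$ with $qe^{-d/c}>b$.

Consider a random code of length $n$ with $\lfloor e^{qn}\rfloor$ messages and symbols drawn from $P$. For $q<q'<I$, Shannon's [1957] bound on its error probability is
$$\mathbb P\Big(\sum_{s=1}^n\imath_s\le nq'\Big)+e^{-n(q'-q)},$$
where the $\imath_s$ are independent copies of the information density. Since $\mathbb E\imath_s=I$ and $\mathbb Ee^{-\imath_s}=1$, Chernoff's bound makes this at most $2e^{-\gamma n}$ for some $\gamma>0$.

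Use blocks $\mathcal E_j=[j^2,(j+1)^2)$ for $j\ge0$, with $P_t=P$ and $N_j=\lfloor e^{q(2j+1)}\rfloor$. For a large $j_0$, set
$$r_j=2c\log(\max\{j,j_0\}+1)+d.$$
Take $S_j=\varnothing$ for $j\le j_0$, and $S_j=\{i:\sqrt j\le i<j\}$ otherwise.

On $\mathcal E_j$, we have $r_j-\rho_t\ge d$. For $j>j_0$,
$$(r_j-r_*)\sum_{i\in S_j}\varepsilon_i=O\big(e^{-\gamma\sqrt j}\log j\big),\qquad k_j=qj^2-O(j),$$
with constants independent of $j_0$. So (3) holds for large $j_0$.

Let $\beta(\rho)=b(e^{\rho/c}-e^{r_*/c})$. Then $\beta(r_j)=0$ for $j\le j_0$. For $j>j_0$, again with $j_0$ large,
$$\beta(r_j)\le be^{d/c}(j+1)^2\le k_j.$$
Lemma 8 yields an agent with $\rho_t=c\log(t+1)$ and $B_{\rho_t}\ge b(t+1)-O(1)$. ∎

### B.6 Proof of Theorem 12

Both constructions use Lemma 14 with $\mathcal E_{j_*}=[0,2^{j_*+1})$ and $\mathcal E_j=[2^j,2^{j+1})$ for $j>j_*$.

*A nondecreasing curve.* Put $\lambda=\kappa/16$ and
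$$a_j=\frac{b_{2^{j+2}}+1}{\lambda2^j},\qquad \delta_j=\sum_{i\ge0}(3/4)^{|i-j|}a_i.$$
Since $(b_t)$ is nondecreasing and $\sum b_t/t^2<\infty$, both sequences are summable. Moreover, $\delta_j\ge a_j$ and $3/4\le\delta_{j+1}/\delta_j\le4/3$.

Take $j_*$ large enough that $\sum_{j\ge j_*}\delta_j\le1$. Set
$$r_j=\sum_{j_*<i\le j}\delta_i,\qquad \rho_t=r_j-\delta_j\ \ (t\in\mathcal E_j),\qquad \ell_j=2^{j-1}\delta_j.$$
The curve is nondecreasing. Let $\beta$ vanish on $(-\infty,0]$ and have slope $\lambda2^j$ on $[r_{j-1},r_j]$. It is convex, and
$$\beta(r_j)=\lambda\sum_{j_*<i\le j}2^i\delta_i\le3\lambda2^j\delta_j\le16\lambda\ell_{j-1}=\kappa\ell_{j-1}.$$
Since $\delta_j=\Omega((3/4)^j)$ and $\ell_j=\Omega((3/2)^j)$, the other conditions of Lemma 14 hold for large $j_*$. For $t\in\mathcal E_j$ with $j\ge j_*+2$,
$$B_{\rho_t}\ge\lambda2^{j-1}\delta_{j-1}-\log2\ge b_{2^{j+1}}\ge b_t.$$

*An oscillating curve.* Let $r_j=-2^{-j}$. On $\mathcal E_j$, set $\rho_t=2r_j$ for odd $t$ and $\rho_t=r_j-1$ for even $t$. Take
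$$\ell_j=2^{j-2},\qquad \beta(\rho)=\frac\kappa8\Big(\frac1{|\rho|}-2^{j_*}\Big)\quad(\rho<0).$$
Lemma 14 applies for large $j_*$ and gives an environment with bounded mean rewards. On odd rounds of block $j$, we have $B_{\rho_t}\ge\kappa2^{j-4}-O(1)$. Hence $\overline B_T=\Omega(T)$. ∎
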